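# Fixed-Parameter Learning of Unions of Constrained Atoms and of Cosets Using Ground Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when unions of k function-free constrained atoms of arity n over a fixed finite background can be exactly learned in time g(k)·poly(n) from equivalence and ground membership queries. If the background has a Mal'tsev polymorphism, we give a deterministic algorithm that makes g(k)·n queries and runs in time g(k)·n⁴. Its hypotheses are efficiently evaluable but are not constrained atoms. Conversely, suppose that the background has no such polymorphism and names all of its definable sorts, which is automatic on two elements. Then no such algorithm exists, assuming local pseudorandom generators with polynomial stretch. We also learn unions of k cosets of arbitrary subgroups of a permutation group of degree n in time $2^{O(k2^k)}\mathrm{poly}(n)$, with larger unions of cosets as hypotheses. This covers clauses with local variables over backgrounds preserved by a group operation xy⁻¹z.

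## 1 Introduction

A learner for a union of k concepts has to decide which positive examples may be generalized together. Arimura, Ishizaka and Shinohara [5] solved this problem for tree patterns over a large alphabet. There a pattern contained in the target is contained in one member of the target, and a few membership queries test the containment.

They closed their paper with a question on *constrained atoms* [20], which are atoms guarded by conditions from a background theory. Unions of constrained atoms are learnable with entailment queries, by a result of Page reported in [5]. Can they be learned efficiently when membership queries must be ground?

We study this question for function-free clauses over a finite background. For fixed k, equivalence queries alone give time $n^{O(k)}$, because a k-term DNF over the possible constraints is a k-CNF [21]. On the other hand, the class always contains k-term DNF, for which no algorithm polynomial in both k and n is known. For DNF, Blum and Rudich [6] showed that membership queries remove k from the exponent of n. We determine how far this phenomenon extends. Call a class *fixed-parameter learnable* if it is learnable in time g(k)·poly(n).

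1. If the background has a Mal'tsev polymorphism, unions of k constrained atoms are fixed-parameter learnable, with a number of queries linear in n (Theorem 4).
2. If a background names its definable sorts and has no Mal'tsev polymorphism, they are not fixed-parameter learnable with any efficiently evaluable hypotheses, assuming local pseudorandom generators (Theorem 8).
3. Unions of k cosets in any permutation group are fixed-parameter learnable (Theorem 12). No commutativity and no bound on the arity of the defining conditions is needed.

Both algorithms use hypotheses outside the target class.

Polymorphisms have previously been used to classify the learnability of a *single* conjunctive query [7, 16, 9]. The boundary there is the weaker condition of having few subpowers. That condition holds for 2-CNF, which falls on the hard side of our classification.

For unions, the closest algorithms we know are those for k-term DNF [6, 18, 1], including the $\mathrm{poly}(n)2^{\tilde O(\sqrt k)}$ algorithm of Alman et al. [1], and one for intersecting affine modules in dimension one [15]. The DNF algorithms change or splice individual coordinates of an example. Under general constraints this is not available, since a positive example may have no positive neighbour. Our dependence on k is much worse than theirs, and we do not improve their bounds for DNF.

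Our first algorithm generalizes examples together when certain tests cannot tell them apart. When this overgeneralizes, it builds new tests from the examples responsible. The main point is that the number of such failures does not depend on n.

Section 2 fixes the definitions. Section 3 gives the algorithm for Mal'tsev backgrounds, and Section 4 proves the converse. Section 5 shows that both types of queries are needed. Section 6 treats cosets and local variables, and Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Unions of constrained atoms

A *background* 𝔅 is a finite set B with |B| ≥ 2, together with finitely many relations on B. Let r ≥ 2 bound their arities.

A *constrained atom* is a clause p(t₁,…,tₙ) ← φ. Each tᵢ is a variable or an element of B, and φ is a conjunction of background atoms whose arguments occur in the head. It defines the set of tuples in Bⁿ for which it derives p. Equivalently, it is a conjunction of *constraints* of the forms

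$$P(x_{i_1},\dots,x_{i_s}),\qquad x_i=x_j,\qquad x_i=b,$$

where P is a background relation and b ∈ B. We write CAᵏ(𝔅) for the class of unions of at most k such sets.

A relation is *definable* if it is given by an existentially quantified conjunction of constraints. We call 𝔅 *sort-closed* if every definable set U ⊂ B with 1 < |U| < |B| is a relation of 𝔅. This holds when |B| = 2, and when 𝔅 contains all unary relations.

Operations on B act on tuples coordinatewise. A *polymorphism* of 𝔅 is an operation under which all relations of 𝔅 are closed. It is *idempotent* if t(x,…,x) = x. Idempotent polymorphisms preserve all definable relations. So adding the definable unary relations makes 𝔅 sort-closed without changing its idempotent polymorphisms.

A ternary operation m is *Mal'tsev* if

$$m(x,x,y)=m(y,x,x)=y.$$

For example, the operation that returns z if x = y, and x otherwise, preserves all unary relations and all graphs of permutations. If B is a group, then xy⁻¹z preserves all cosets of subgroups of powers of B. An *m-term* is an operation composed from m and projections.

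Fix a target L∗ = T₁ ∪ … ∪ Tₖ. Its elements are *positive* and all other tuples are *negative*. Put

$$J(x)=\{j : x\in T_j\},\qquad q=|B|^{kr}.$$

**Proposition 1.** *Every x ∈ Bⁿ has a list W(x) of kr coordinates such that J(y) ⊆ J(x) whenever y agrees with x on W(x).*

*Proof.* For each j ∉ J(x), list the coordinates of one constraint of Tⱼ that x violates. Pad the list arbitrarily. □

We fix such a list for every x and call it the *window* of x. A tuple has one of q possible restrictions to a window. Windows appear only in the analysis.

### 2.2 The learning problem

We use exact learning [3]. The query MEMB(w) asks whether a tuple w is positive. The query EQUIV(H) returns "yes" if H defines L∗, and otherwise an arbitrary tuple on which H is wrong. Hypotheses may use any representation that can be evaluated in polynomial time.

A class is *fixed-parameter learnable* if some algorithm identifies every target in time g(k)·(n + size of the target)ᶜ, with c independent of k. Our algorithms are deterministic. Our lower bounds also hold for randomized algorithms that succeed with probability 2/3. They use the following standard assumption (see, for example, [17]).

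**Assumption (local generators).** There are a constant ℓ and maps $\mathrm{Gen}:\{0,1\}^N\to\{0,1\}^{N^2}$, one for each N, such that every output bit depends on ℓ input bits, and polynomial-size circuits have negligible advantage in distinguishing the output from uniform.

A generator of constant locality and stretch $N^{1+\varepsilon}$, for any ε > 0, gives this by a constant number of compositions.

## 3 Learning Unions of Constrained Atoms Using Ground Queries

In this section m is a Mal'tsev polymorphism of 𝔅. Thus every Tⱼ is closed under m.

### 3.1 The learning algorithm

**Tests and profiles.** Let C = (c₁,…,c_h) be a list of tuples. A *test over C* is a map π(v) = t(c₁,…,c_h,v), where t is an m-term. There are at most $|B|^{|B|^{h+1}}$ such operations t, and they can be listed by closing the projections under m. The *profile* of v over C is the set of tests π for which π(v) is positive. It is computed with one membership query per test. Profiles play the role of the rows in Angluin's observation tables [2].

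**Frames.** We generalize a set of examples with a version of the compact representations of [8, 7]. A *frame* has a base tuple and a slot (i,α,β) for each coordinate i and all α ≠ β in B. A slot is either empty or holds two tuples (p,p′) that agree before coordinate i and have pᵢ = α and p′ᵢ = β.

To *sift* a tuple w, let y be the base and do the following for i = 1,…,n.

- If yᵢ = wᵢ, go on.
- Otherwise, if slot (i,yᵢ,wᵢ) holds (p,p′), replace y by m(y,p,p′).
- Otherwise, stop and reject w.

By the Mal'tsev identities, y agrees with w on the first i coordinates after step i. If sifting does not reject, the frame *accepts* w, and then y = w.

To *insert* a rejected tuple w, store (y,w) in the empty slot at which sifting stopped. The base and the inserted tuples are the *generators* of the frame. There are at most 1 + n|B|² of them. By recording the sifting steps, we obtain for each accepted tuple a circuit of O(n²) m-gates that computes it from the generators.

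**Conflicts.** A *conflict* is a list E of positive tuples such that t(E) is negative for some m-term t.

The procedure REDUCE receives a circuit with positive inputs and a negative value. It lists the distinct inputs and runs through their pairs (e,e′), ordered by the position of the later member e′. For each pair it substitutes e for e′ throughout and queries the new value. If the value is negative, it keeps the substitution and starts again. When no pair succeeds, it returns the remaining inputs.

```
Procedure: LEARN-CA
Given: the operation m, and the oracles EQUIV and MEMB for L*.
Output: a list H of frames that together accept exactly L*.
begin
1  C := empty list;  H := empty list;
2  until EQUIV(H) returns "yes" do
3     let w be the counterexample;
4     if no frame of H accepts w then            /* w is positive */
5        compute the profile of w over C;
6        if a frame of H is labelled with this profile then
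7           insert w into that frame
8        else add to H a frame with base w and this label
9     else                                       /* w is negative */
10       take the circuit for w from a frame that accepts w;
11       append to C the conflict that REDUCE returns on it;
12       H := empty list
13 return H
end
```
**Fig. 1.** The algorithm for Mal'tsev backgrounds.

For example, let B = {0,1}, m = x + y + z mod 2 and L∗ = {11, 01, 10}. While C is empty, the three positive tuples have the same profile. Inserted in this order, they give a frame that also accepts 00 = m(01,11,10). They are therefore appended to C. The tests now include all translations, which separate the three tuples, and the next phase finds L∗.

### 3.2 The correctness and the complexity of the algorithm

**Lemma 2.** *On a circuit with h inputs, REDUCE returns a conflict of at most q tuples, after O(hq²) membership queries.*

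*Proof.* The value z of the circuit stays negative. Suppose that more than q distinct inputs remain. Two of the first q + 1 agree on W(z), so substituting one for the other does not change the value on W(z). By Proposition 1 the new value is negative. Hence every round takes O(q²) queries, and the procedure cannot stop with more than q inputs. Each successful round removes an input. □

By repeating entries, we regard each conflict as having length q. The next lemma bounds the number of times Line 11 is executed.

**Lemma 3.** *There is a number κ, depending only on k, r and |B|, for which the following cannot exist: conflicts E¹,…,E^κ of length q such that, for every s, all members of Eˢ have the same profile over E¹,…,E^{s−1}.*

*Proof.* Suppose that such conflicts exist, and write $E^s=(e^s_1,\dots,e^s_q)$. The hypothesis is inherited by subsequences. We use it in the following form.

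(∗) If π is a test over conflicts with indices less than c, then the tuples $\pi(e^c_1),\dots,\pi(e^c_q)$ are all positive or all negative.

For a < b < c put

$$u_i(a,b,c)=m(e^a_i,e^b_i,e^c_1).$$

We shall find one clause Tⱼ that contains all these tuples, and then build a negative tuple from them.

*Step 1: a homogeneous subsequence.* Colour each set of four indices as follows. For each of the 8q tuples x of the form $e^s_i$ or $u_i(a,b,c)$ with indices in the set, record J(x). Also record the restrictions to W(x) of all 4q members of the four conflicts. In this record, each index is named by its rank in the set. There are at most $(2^kq^{4q})^{8q}$ colours.

Put M = 1 + q(q+1). Let κ be large enough that Ramsey's theorem gives a homogeneous set of M + 3 indices. Keep its first M indices and rename them 1,…,M. Any nonempty set of at most four of them can be completed to a 4-set with the three discarded indices. Homogeneity therefore gives two facts.

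- **(H1)** $J(e^s_i)$ does not depend on s, and $J(u_i(a,b,c))$ does not depend on a < b < c.
- **(H2)** Let x be $e^c_i$ or $u_i(a,b,c)$, and suppose that neither s nor s + 1 is an index used in x. Then $e^s_l$ and $e^{s+1}_l$ agree on W(x), for every l.

For (H2), note that s and s + 1 have the same position relative to the indices of x.

*Step 2: one clause contains every* $u_i(a,b,c)$. Fix c = 2q + 1 ≤ M and define

$$\tau_i(v)=m(e^{2i-1}_i,e^{2i}_i,v),\qquad \pi_i=\tau_i\circ\dots\circ\tau_1,\qquad \pi_0=\mathrm{id}.$$

Each πᵢ is a test over conflicts with indices less than c. The map τᵢ leaves unchanged every coordinate on which its two constants agree. So by (H2), $\pi_i(e^c_l)$ agrees with $e^c_l$ on $W(e^c_l)$. Proposition 1 gives

$$J(\pi_i(e^c_l))\subseteq J(e^c_l)\quad\text{for all } i,l. \tag{1}$$

We show by induction on i that $\pi_i(e^c_l)$ is positive for all l. This is clear for i = 0. For i ≥ 1, choose a clause T that contains the positive tuple $\pi_{i-1}(e^c_i)$. By (1), T contains $e^c_i$. By (H1), it also contains $e^{2i-1}_i$ and $e^{2i}_i$. As T is closed under m, it contains

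$$\pi_i(e^c_i)=m\big(e^{2i-1}_i,\;e^{2i}_i,\;\pi_{i-1}(e^c_i)\big).$$

By (∗), $\pi_i(e^c_l)$ is then positive for every l.

Now choose j with $y=\pi_q(e^c_1)\in T_j$. Fix i, and let $u=\tau_i(e^c_1)=u_i(2i-1,2i,c)$. By (H2), every $\tau_{i'}$ with i′ ≠ i acts as the identity on the coordinates in W(u). Thus y agrees with u on W(u), and so j ∈ J(y) ⊆ J(u). By (H1),

$$u_i(a,b,c)\in T_j\quad\text{for all } i \text{ and all } a<b<c\le M. \tag{2}$$

*Step 3: the contradiction.* Let t be an m-term for which $z_0=t(e^1_1,\dots,e^1_q)$ is negative. We construct v₁,…,v_q ∈ Tⱼ such that each

$$z_i=t(v_1,\dots,v_i,e^1_{i+1},\dots,e^1_q)$$

is negative, and vᵢ is built by m from conflicts with indices at most 1 + i(q+1).

Suppose that $z_{i-1}$ has been constructed. Among the q + 1 indices that follow 1 + (i−1)(q+1), there are b < c for which $e^b_i$ and $e^c_i$ agree on $W(z_{i-1})$. Consider

$$\pi(v)=t\big(v_1,\dots,v_{i-1},\,m(e^1_i,e^b_i,v),\,e^1_{i+1},\dots,e^1_q\big).$$

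This is a test over conflicts with indices less than c. On $W(z_{i-1})$ we have $m(e^1_i,e^b_i,e^c_i)=e^1_i$. So $\pi(e^c_i)$ agrees with $z_{i-1}$ there, and it is negative by Proposition 1. By (∗), $\pi(e^c_1)$ is negative too. We may thus take vᵢ = uᵢ(1,b,c), which lies in Tⱼ by (2).

Finally, z_q = t(v₁,…,v_q) is negative, although Tⱼ contains every vᵢ and is closed under m. This is a contradiction. □

**Theorem 4.** *Let 𝔅 be a finite background with a Mal'tsev polymorphism. Then LEARN-CA exactly identifies every target in CAᵏ(𝔅), using lists of frames as hypotheses. It makes at most g(k)·n queries and runs in time g(k)·n⁴. The function g is bounded by a tower of exponentials of constant height in kr|B|.*

*Proof.* The algorithm stops only after the answer "yes", so it suffices to bound its work. Call a maximal period during which C is unchanged a *phase*.

The conflict that ends a phase consists of generators of one frame. These have the same profile over C, and C is the list of the earlier conflicts. By Lemmas 2 and 3 there are at most κ phases, and C has at most qκ members. So the number of tests is at most some Θ that depends only on k, r and |B|.

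A phase has at most $2^\Theta$ frames. Each positive counterexample creates a frame or fills an empty slot. Hence a phase has at most $2^\Theta(1+n|B|^2)$ positive counterexamples, and each costs Θ membership queries. A negative counterexample ends the phase and costs O(n|B|²q²) membership queries.

Apart from factors independent of n, sifting a tuple or writing a hypothesis takes time O(n²), and evaluating a circuit takes time O(n³). Each is done O(n) times. The bound on g follows because Ramsey numbers for 4-sets are bounded by a tower of constant height. □

The algorithm needs to know neither k nor the background relations, only m. The linear dependence on n is optimal. Single clauses already have VC-dimension at least n, which forces Ω(n) queries [19]. The usual simulation of equivalence queries by random examples [3] gives the following.

**Corollary 5.** *If 𝔅 has a Mal'tsev polymorphism, then CAᵏ(𝔅) is PAC-learnable with membership queries, under every distribution, in time g(k)·poly(n, 1/ε, log(1/δ)).*

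## 4 Hardness of Learning without a Mal'tsev Polymorphism

We first extract a disjunction from the background. The next lemma is due to Freese and Valeriote [12], and we include a proof for completeness.

**Lemma 6.** *Suppose that for all a,b,c,d ∈ B some idempotent polymorphism t has t(a,a,b) = b and t(c,d,d) = c. Then 𝔅 has a Mal'tsev polymorphism.*

*Proof.* For P,Q ⊆ B², say that an idempotent polymorphism t *serves* (P,Q) if t(a,a,b) = b for all (a,b) ∈ P and t(c,d,d) = c for all (c,d) ∈ Q.

Fix Q, and suppose that ({p},Q) is served for every pair p. We claim that (B²,Q) is served. Let t₁ serve (P,Q), and let (a,b) be a further pair. Put b′ = t₁(a,a,b), and let t₂ serve ({(b′,b)},Q). Direct substitution shows that

$$t_2\big(t_1(x,y,z),\,t_1(y,y,z),\,z\big)$$

serves (P ∪ {(a,b)},Q). The claim follows by induction.

Thus (B²,{p}) is served for every p. The same claim with the arguments reversed shows that (B²,B²) is served. □

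**Lemma 7.** *If 𝔅 has no Mal'tsev polymorphism, then there are definable relations U,V ⊆ B and R ⊆ B², and elements a ∈ U, b ∉ U, c ∉ V, d ∈ V, such that*

1. *R contains (a,c), (a,d) and (b,d);*
2. *every (x,y) ∈ R has x ∈ U or y ∈ V.*

*Proof.* Take a,b,c,d that violate the hypothesis of Lemma 6. Consider the set of pairs (t(a,a,b), t(c,d,d)), where t ranges over the idempotent ternary polymorphisms. It is definable: use one variable for each value of t, and constraints saying that t is an idempotent polymorphism. The three projections show that it contains (a,c), (a,d) and (b,d). It does not contain (b,c).

Among all definable relations R that have such a quadruple, choose one of least cardinality, and let a,b,c,d be its quadruple. Put U = {x : R(x,c)} and V = {y : R(b,y)}. Only statement 2 needs proof.

Adding the condition R(x,d), or the condition R(a,y), to R(x,y) keeps the three required pairs. By minimality, every (x,y) ∈ R therefore satisfies both conditions.

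Suppose that (x₀,y₀) ∈ R with x₀ ∉ U and y₀ ∉ V. The definable relation R(x,y) ∧ R(x,y₀) contains (a,c), (a,d) and (x₀,d), but not (x₀,c). It also omits (b,d), so it is smaller than R. This contradicts minimality. □

The reduction combines three known ideas. We use the tree construction of Goldreich, Goldwasser and Micali [14], and we encode addresses in unary as Daniely and Vardi do [10]. Following Angluin and Kharitonov [4], we make malformed queries uninformative. Lemma 7 lets us do so with a number of clauses independent of n.

**Theorem 8.** *Assume that local generators exist. If 𝔅 is sort-closed and has no Mal'tsev polymorphism, then CAᵏ(𝔅) is not fixed-parameter learnable.*

*Proof.* Suppose that a learner has an integer exponent γ, and put s = 4γ + 1.

*A pseudorandom table.* Split the output of Gen into N blocks Gen₁,…,Gen_N of N bits each. For a seed σ and $\mathbf j=(j_1,\dots,j_s)\in[N]^s$, put σ₀ = σ and $\sigma_h=\mathrm{Gen}_{j_h}(\sigma_{h-1})$. Let $Y_\sigma(\mathbf j)$ be the first bit of σ_s.

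The whole table $Y_\sigma$, of Nˢ bits, is pseudorandom. Indeed, it is computed by polynomially many applications of Gen. Their outputs can be replaced by uniform strings one at a time, in order of increasing h.

*Addresses.* Take the complete ℓ-ary tree with leaves on level 0 and root on level s. Let Λ be its number of nodes. A *value* of a leaf is an index i ∈ [N], standing for bit i of σ. A value of a node on level h ≥ 1 is a pair (j,i) ∈ [N]², standing for bit i of σ_h when j_h = j. At the root we allow only i = 1.

Two node–value pairs *clash* in any of the following cases:

- they give different values to the same node;
- their nodes are on the same level h ≥ 1 and their components j differ;
- one node is the e-th child of the other, and the child's index i is not the e-th input position read by the output bit of Gen that the parent names.

Assignments of one value to every node, without clashes, correspond bijectively to the vectors $\mathbf j$.

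Let β map the nodes to bits, with β(root) = 1. A value i of a leaf ν *contradicts* β if bit i of σ differs from β(ν). A value (j,i) of an inner node ν contradicts β if bit i of Genⱼ, computed from the bits that β gives to the children, differs from β(ν). Then $Y_\sigma(\mathbf j)=1$ if and only if some β is contradicted by no value of the assignment for $\mathbf j$.

*The target.* Take U, V, R from Lemma 7 and write R(x,y) = ∃w̄ ρ(x,y,w̄). Since 𝔅 is sort-closed, x ∈ U and y ∈ V are constraints.

Use two coordinates $x_{\nu,\delta}$ and $y_{\nu,\delta}$ for each node ν and value δ. Let Φ be the conjunction of $\rho(x_{\nu,\delta},y_{\nu',\delta'},\bar w)$ over all ordered clashing pairs, with new coordinates w̄ for each pair. The target has the following clauses.

- (i) For each node ν: Φ, and $x_{\nu,\delta}\in U$ for all δ.
- (ii) For each node ν: Φ, and $y_{\nu,\delta}\in V$ for all δ.
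- (iii) For each β: Φ, and $x_{\nu,\delta}\in U$ for all (ν,δ) that contradict β.

Their number $k=2\Lambda+2^{\Lambda-1}$ does not depend on N. We have n = O(N⁴), and the target has size O(N⁴ log N).

*Membership queries need only the table.* A tuple that violates Φ is negative. A tuple that satisfies a clause of kind (i) or (ii) is positive. Neither condition depends on σ.

Consider any other tuple. Each node ν has a value δ with $x_{\nu,\delta}\notin U$ and a value δ′ with $y_{\nu,\delta'}\notin V$. By Lemma 7(2), every such δ equals every such δ′. So each node receives a unique value. By Lemma 7(2) again, these values do not clash. They therefore determine a vector $\mathbf j$, and by (iii) the tuple is positive exactly when $Y_\sigma(\mathbf j)=1$.

Every $\mathbf j$ arises from a *canonical* tuple. Set $(x_{\nu,\delta},y_{\nu,\delta})=(b,c)$ at the values of its assignment, and (a,d) elsewhere. By Lemma 7(1), the coordinates w̄ can be chosen so that Φ holds.

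*The distinguisher.* Given a table Y, run the learner up to its time bound, which is $N^{4\gamma}\mathrm{polylog}\,N$. Answer membership queries from Y as above. Evaluate each proposed or final hypothesis on all canonical tuples. Accept if it agrees with Y on at least 3/4 of them. Otherwise return a canonical tuple on which it disagrees. Reject if the run ends without acceptance. This is a polynomial-size computation.

If Y = Y_σ, all answers are valid for the target, so we accept with probability at least 2/3. Now let Y be uniform. Only $2^{o(N^s)}$ hypotheses can be written within the time bound. By Hoeffding's inequality, each agrees with Y on 3/4 of the entries with probability at most $e^{-N^s/8}$. So we accept with probability o(1), which contradicts pseudorandomness. □

The same proof excludes PAC-learning with membership queries within this time bound. Draw the examples uniformly from the canonical tuples and take ε = 1/4.

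**Corollary 9.** *Assume that local generators exist. For a finite sort-closed background 𝔅, the class CAᵏ(𝔅) is fixed-parameter learnable if and only if 𝔅 has a Mal'tsev polymorphism. For B = {0,1}, this holds if and only if every background relation is defined by linear equations over GF(2).*

*Proof.* The first statement combines Theorems 4 and 8. By Post's classification [22], every Mal'tsev operation on {0,1} generates x + y + z mod 2, which gives the second. □

In particular, under the assumption, unions of k monotone 2-CNF formulas and unions of k Horn 3-CNF formulas are not fixed-parameter learnable.

## 5 Insufficiency of Either Type of Queries Alone

The following observations adapt results of Angluin [3] and of Daniely and Vardi [10].

**Proposition 10.** *Let 𝔅 be any background. Deterministic learning of CA¹(𝔅) from membership queries alone requires |B|ⁿ − 1 queries. If local generators exist, CAᵏ(𝔅) is not fixed-parameter learnable from equivalence queries alone.*

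*Proof.* Every singleton is defined by one clause, and a negative answer eliminates only one singleton. This proves the first statement.

For the second, take any a ≠ b in B and put U = {a}. In the proof of Theorem 8, keep only the coordinates $x_{\nu,\delta}$ and the clauses of kind (iii), and omit Φ. The canonical tuples keep their labels, and no membership query has to be answered. □

## 6 Unions of Cosets and Clauses with Local Variables

A clause whose body has *local* variables, which do not occur in its head, defines an arbitrary definable relation. Proposition 1 then fails, for example for a long parity check. Over groups we can replace windows by a rank argument.

Let G be a nontrivial permutation group of degree n. Let L∗ = T₁ ∪ … ∪ Tₖ, where Tⱼ = aⱼKⱼ for subgroups Kⱼ of G. Examples and membership queries are elements of G. The next lemma uses the linear algebra method known from skew two-families theorems [11].

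**Lemma 11.** *Let x₁,…,x_h, y₁,…,y_h ∈ G satisfy $x_sy_s\notin L_*$ for every s. Suppose that $x_sy_t\in L_*$ for all s < t, or else for all s > t. Then h ≤ 2ᵏ.*

*Proof.* Number the left cosets of Kⱼ by distinct real numbers. Let λⱼ(x) be the number of x⁻¹aⱼKⱼ, and μⱼ(y) the number of yKⱼ. Then xy ∈ Tⱼ if and only if λⱼ(x) = μⱼ(y). So the h × h matrix with entries

$$\prod_{j=1}^k\big(\lambda_j(x_s)-\mu_j(y_t)\big)$$

is triangular with nonzero diagonal. Expanding the product writes it as a sum of 2ᵏ matrices of rank at most one. □

The algorithm keeps a list P of positive examples, which is initially empty. Every nonempty subsequence S = (a,e₁,…,e_d) of P is a *node*. Put gᵢ = a⁻¹eᵢ and

$$Z_0=\{1\},\qquad Z_i=Z_{i-1}\cup g_iZ_{i-1}\cup g_i^{-1}Z_{i-1}.$$

An element x is *safe for S* if xZ_d ⊆ L∗. This is decided with at most 3ᵈ membership queries, and safe elements are positive. The node is *active* if a is safe for it.

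An active node keeps a set X of safe elements and a set D ⊆ G, both initially empty. It contributes the coset a⟨D⟩ to the hypothesis. It *admits* w if, for g = a⁻¹w, both bg and bg⁻¹ are safe for all b ∈ X.

```
Procedure: LEARN-COSETS
Given: the oracles EQUIV and MEMB for L*.
Output: a union of cosets equal to L*.
begin
1  until EQUIV(union of the cosets of the active nodes) returns "yes" do
2     let w be the counterexample;
3     if w is positive and some active node (a,...) admits w then
4        add a^(-1) w to the set D of that node
5     else if w is positive then
6        append w to P and create the new nodes
7     else
8        take a node whose coset contains w;
9        find a safe b, and h in D or D^(-1), such that bh is not safe;
10       add b to X;  D := empty set                /* a reset */
11 return the hypothesis
end
```
**Fig. 2.** The algorithm for unions of cosets.

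**Theorem 12.** *LEARN-COSETS exactly identifies every union of at most k cosets in G, using unions of $2^{O(k2^k)}$ cosets as hypotheses. It makes $2^{O(k2^k)}\log|G|$ equivalence queries and runs in time $2^{O(k2^k)}\mathrm{poly}(n)$.*

*Proof.* *Line 9 can be carried out.* Sims' method [13] decides membership in ⟨D⟩ in polynomial time. It also expresses a⁻¹w by a polynomial-size circuit of multiplications over D ∪ D⁻¹.

Start with b = a and with h the output a⁻¹w of the circuit. Then b is safe and bh = w is not. While h is a product gate h₁h₂, test bh₁. If it is not safe, replace h by h₁. Otherwise replace (b,h) by (bh₁,h₂). In both cases b stays safe and bh stays unsafe, and we end at an input of the circuit.

*Each node is reset at most 2ᵏ times.* Let bₜ and hₜ be found at its t-th reset. Choose zₜ ∈ Z_d with bₜhₜzₜ ∉ L∗. The element hₜ or its inverse entered D after the previous reset. At that time X contained b_s for every s < t, so b_s hₜzₜ ∈ L∗. Lemma 11 applies with x_s = b_s and yₜ = hₜzₜ.

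*The list P has at most k(2ᵏ+1) members.* Fix j, and let (a,e₁,…,e_d) be the subsequence of all members of P that lie in Tⱼ. Then every gᵢ lies in Kⱼ, so aZᵢ ⊆ Tⱼ. Hence every prefix of this subsequence is an active node.

When eᵢ was appended, the node (a,e₁,…,e_{i−1}) did not admit it. So there are an element bᵢ, an element hᵢ ∈ {gᵢ,gᵢ⁻¹} and an element $z_i\in Z_{i-1}$ such that

$$b_iZ_{i-1}\subseteq L_*,\qquad b_ih_iz_i\notin L_*.$$

For s > t we have $h_tz_t\in Z_t\subseteq Z_{s-1}$, and so b_s hₜzₜ ∈ L∗. Lemma 11 gives d ≤ 2ᵏ. Every member of P lies in some Tⱼ, which proves the bound.

*Counting.* There are $2^{O(k2^k)}$ nodes, and a safety test costs $2^{O(k2^k)}$ membership queries. A positive counterexample lies outside the hypothesis, so Line 4 strictly enlarges the subgroup ⟨D⟩. This happens at most log₂|G| times between resets of a node. The stated bounds follow. □

**Corollary 13.** *Consider unions of k nonrecursive function-free clauses over a finite background 𝔅, with local variables allowed.*

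1. *If xy⁻¹z is a polymorphism of 𝔅 for some group structure on B, the class is fixed-parameter learnable.*
2. *If 𝔅 has no Mal'tsev polymorphism and local generators exist, the class is not fixed-parameter learnable, whether or not 𝔅 is sort-closed.*

*Proof.* In case 1, every nonempty definable relation is closed under xy⁻¹z, and is therefore a coset in Bⁿ. The group Bⁿ acts faithfully on n|B| points, so Theorem 12 applies.

In case 2, the sets U and V of Lemma 7 can be written with local variables. This was the only use of sort-closure in the proof of Theorem 8. □

## 7 Concluding Remarks

For finite sort-closed backgrounds, and assuming local generators, we have determined when ground queries make unions of k constrained atoms fixed-parameter learnable. The condition is the existence of a Mal'tsev polymorphism. The positive results, including the one for cosets, need no assumption.

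Several questions remain. The function g in Theorem 4 comes from Ramsey's theorem and is far too large for practical use. A bound $2^{O(k)}$ would give polynomial time for O(log n) clauses, as is known for DNF. Corollary 13 leaves open clauses with local variables over general Mal'tsev backgrounds. We have also not classified backgrounds that are not sort-closed, or clauses with function symbols.
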